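\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bV}{\mathbf{V}}

\begin{document}

\title{Assumption-Free Round Lower Bounds for\\ Distributed Convex Learning from I.I.D.\ Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a network of $N$ agents, each holding $n$ smooth convex losses on $\R^d$, that minimize the regularized average of these losses to relative accuracy $\epsilon$. The standard lower bounds on the number of communication rounds restrict what an agent may compute. Arjevani and Shamir (2015) asked for multi-round lower bounds with no such restriction. We prove such bounds, including for i.i.d.\ losses. On a complete graph with condition number $\kappa$, every protocol needs $\Omega(\sqrt{\kappa}\log(1/\epsilon))$ rounds for arbitrary data, which is optimal. It needs $\tilde\Omega(\sqrt{\kappa/n}\log(1/\epsilon))$ rounds for i.i.d.\ data once there are logarithmically many agents. We give corresponding bounds for every graph. Only the message length is limited. For quadratic losses in sufficiently high dimension, messages may have $cd^2$ bits for a small $c>0$ independent of $d$, and the exponent two cannot be raised. For general smooth losses, polynomial dimension suffices and messages may have $2^{\sqrt d}$ bits. All of these results follow from a lifting theorem, which turns a lower bound obtained by tracking nonzero coordinates into a lower bound for all protocols and keeps i.i.d.\ data i.i.d.
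\end{abstract}

\section{Introduction}

The number of communication rounds is a basic measure of cost in distributed learning. Accelerated gradient descent minimizes an average of smooth convex losses in $O(\sqrt\kappa\log(1/\epsilon))$ rounds of averaging \cite{nesterov}. This rate is regarded as optimal because of a lower bound of Arjevani and Shamir \cite{as}. Their bound assumes that every vector an agent computes arises from earlier vectors through a prescribed list of operations. Without that assumption they could treat only a single round, and the first open question of their concluding list of additional questions asks for assumption-free bounds over multiple rounds. In this work we answer that question, for arbitrary data and for i.i.d.\ data.

To see what is at stake, consider a group of hospitals that fit a common least-squares model. Nothing forces them to exchange gradients. They could send sketches of their covariance matrices, or coded messages that exploit the fact that their patients come from one population. The existing bounds do not cover such schemes. Indeed, the hard quadratics of \cite{as} have only $O(d)$ nonzero coefficients, so one message of ordinary length describes a whole local objective.

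\textbf{Bounds under Structural Assumptions.} The usual argument divides Nesterov's chain function \cite{nesterov} among the agents and shows that the set of nonzero coordinates grows slowly. It has been carried out for complete graphs \cite{as}, for general networks \cite{scaman}, and for similar local objectives \cite{as,tian}. Recent lower bounds for decentralized methods include \cite{yarmoshik,kluger}. Random rotations extend such arguments to randomized algorithms that access the losses through a limited number of oracle calls \cite{ws,graphoracle}. A rotation hides nothing about a loss from an agent that knows this loss completely.

\textbf{Randomly Partitioned Data.} The constructions of \cite{as} do not correspond to random partitions, as its authors point out. Lee, Lin, Ma and Yang \cite{lee} showed that $\tilde O((1+\sqrt{\kappa/n})\log(1/\epsilon))$ rounds suffice when the data are partitioned at random and each machine stores some additional resampled data. They proved a nearly matching lower bound for a class of first-order methods. Removing the restriction on the method is harder here. Any structure that belongs to the data distribution is seen by many agents at once, so their inputs overlap.

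\textbf{Communication Complexity.} Unconditional bounds on the total number of bits in convex optimization appear in \cite{tsitsiklis,vww,ghadiri}, and round trade-offs for low-dimensional linear programs appear in \cite{assadi}. These do not give the dependence of the number of rounds on $\kappa$. The closest result to ours is the one-round $\Omega(d^2)$-bit bound of \cite{as}. We borrow several ideas. Hiding one chain among many is the principle of pointer chasing \cite{nw}, studied under random partitions in \cite{ccm}. We use the rectangle property and the comparison of internal with external information as in \cite{bjks,bbcr}, and we track information round by round, as \cite{ser} does for matrix-vector queries. Hiding a vector in a subspace is related to \cite{kr,dks}, and charging a short string for many nearly independent directions is related to \cite{marsden}. Flat regions that mask small inner products are used in \cite{ws}.

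Our main contribution is a lifting theorem, Theorem~\ref{thm:lift}. It embeds a quadratic instance in a higher dimension so that no protocol does noticeably better than a method that discovers coordinates in the usual way. To handle overlapping inputs, we place many false copies of the instance in the data distribution. A small fraction of these copies is seen by exactly one agent, and that fraction is enough to hide the true copy from that agent. Theorem~\ref{thm:rounds} derives the round bounds. To our knowledge, no earlier published bound of these orders covers all protocols.

\section{Preliminaries}

We first fix notation and recall three standard facts.

\textbf{Notations.} We write $[n]=\{1,\dots,n\}$. Norms are Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. For a matrix $V$, $V_B$ consists of the columns indexed by $B$. For a square matrix $A$, $A^B$ is $A$ with all entries outside $B\times B$ set to zero. Entropy $H$, differential entropy $h$ and mutual information $I$ are in nats.

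\textbf{Standard facts.} The Donsker--Varadhan inequality states that
\begin{equation}\label{eq:dv}
\E_P\, g\le \KL(P\|Q)+\ln \E_Q\, e^{g}.
\end{equation}
The Hellinger metric, given by $\mathsf d^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, satisfies \cite{bm}
\begin{equation}\label{eq:hel}
\mathsf d^2(P,Q)\le \KL(P\|Q)\le \big(2+\ln\|dP/dQ\|_\infty\big)\,\mathsf d^2(P,Q).
\end{equation}
If $G\in\R^{d\times k}$ has independent $N(0,1/d)$ entries, $0<\gamma\le1$ and $k\le\gamma^2d/36$, then \cite{ds}
\begin{equation}\label{eq:gram}
\Pr\big(\|G^\top G-I\|>\gamma\big)\le 2e^{-\gamma^2d/72}.
\end{equation}

\section{Problem Formulation}

\textbf{The learning problem.} There are $N$ agents and $nN$ data slots, and each agent owns $n$ slots. Slot $a$ holds a convex $L$-smooth loss $f_a:\R^d\to\R$. The agents seek the minimizer $x^*$ of
\[
F(x)=\frac1{nN}\sum_{a=1}^{nN}f_a(x)+\frac\mu2\|x\|^2 .
\]
The condition number is $\kappa=L/\mu\ge2$. By rescaling we take $L=2$ and $\mu=2/\kappa\le1$. The data are \emph{arbitrary} if the losses are chosen in the worst case. They are \emph{i.i.d.}\ if the losses are drawn independently from one distribution that the agents do not know.

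\textbf{Network structure.} Let $\cN_t(i)$ be the set of agents whose message reaches agent $i$ in round $t$, including $i$ itself. These sets are fixed in advance. In Theorem~\ref{thm:lift} they may be directed and time-varying. In Theorem~\ref{thm:rounds} they are the neighborhoods of a connected undirected graph.

\textbf{Protocols.} Every agent knows the network, the parameters and its own loss functions in full, and all agents share an unlimited random string. In round $t\in[T]$, agent $i$ sends a message $M_{i,t}\in\{0,1\}^C$. The message is an arbitrary measurable function of the agent's losses, the random string and its history
\[
\Pi_{i,t}=\big(M_{i',s}:\ s<t,\ i'\in\cN_s(i)\big).
\]
Separate messages to different neighbors are covered by concatenation, which multiplies $C$ by at most $N$. After round $T$, agent $i$ computes an output $\hat x_i$ in the same way. The protocol \emph{succeeds} if $\|\hat x_i-x^*\|\le\epsilon\|x^*\|$ for at least one agent. We extend a protocol arbitrarily to inputs outside its loss class.

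\section{Construction description}

The construction starts from a low-dimensional instance and lifts it to $\R^d$ in one of two ways.

\textbf{Base instance.} Fix a dimension $K$, a unit vector $b\in\R^K$, and a finite set $\cA$ of matrices $0\preceq A\preceq I$ that is closed under $A\mapsto A^B$ for all $B\subseteq[K]$. In particular $0\in\cA$. A base instance gives slot $a$ the loss $\frac12z^\top A_az-b^\top z$ with $A_a\in\cA$. If $\bar A$ is the average of the $A_a$, its regularized minimizer is
\[
z^*=(\bar A+\mu I)^{-1}b,\qquad 1/2\le\|z^*\|\le1/\mu .
\]

\textbf{Reachable coordinates.} For agent $i$, join coordinates $j$ and $j'$ if $(A_a)_{jj'}\ne0$ for some slot $a$ of $i$. The connected components are the \emph{blocks} of $i$, and they partition $[K]$. Let $S_i(0)$ be the union of the blocks of $i$ that meet the support of $b$. Let $S_i(t)$ be the union of the blocks of $i$ that meet $\bigcup_{i'\in\cN_t(i)}S_{i'}(t-1)$. Define
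\[
\Delta_i=\big\|z^*_{[K]\setminus S_i(T)}\big\|\big/\|z^*\| .
\]
A method that starts at zero and uses linear combinations, local gradients and local proximal steps has its output at agent $i$ supported on $S_i(T)$. Its relative error is therefore at least $\Delta_i$. This is the guarantee that we extend to all protocols.

\textbf{The two lifts.} Fix a tolerance $\eta\in(0,1)$, and put $\xi=\eta/16$ and $\tau=\mu\xi/(8\sqrt K)$. For an integer $R$ chosen later, draw $V_0,\dots,V_R\in\R^{d\times K}$ with independent $N(0,1/d)$ entries. Write $V=V_0$ for the true copy and $\bV=[V_0\ \cdots\ V_R]$. Set $A_{a,0}=A_a$, and draw $A_{a,r}$ independently and uniformly from $\cA$ for every slot $a$ and every $r\in[R]$. The \emph{quadratic lift} is
\begin{equation}\label{eq:qlift}
f_a(x)=\frac12\sum_{r=0}^R x^\top V_rA_{a,r}V_r^\top x-b^\top V^\top x .
\end{equation}
For $A\in\cA$, let $A'=A(I-A/2)^{-1}$ and $\omega_A(z)=\min_{\|e\|_\infty\le\tau}\frac12(z-e)^\top A'(z-e)$. The function $\omega_A$ is convex and nonnegative, and it vanishes when $\|z\|_\infty\le\tau$. Its gradient is $A'(z-e)$ for any minimizing $e$. The \emph{smooth lift} is
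\begin{equation}\label{eq:slift}
f_a(x)=\min_{y\in\R^d}\Big\{\sum_{r=0}^R\omega_{A_{a,r}}(V_r^\top y)+\|x-y\|^2\Big\}-b^\top V^\top x .
\end{equation}
In both lifts, once $\bV$ is fixed, $f_a$ is a fixed function of $(A_{a,0},\dots,A_{a,R})$. Hence \emph{if the base matrices are i.i.d., the lifted losses are i.i.d.\ given $\bV$.}

We define a good event $\cG$ that depends only on $\bV$. For the quadratic lift, it requires $\|\bV^\top\bV-I\|\le\mu\xi/8$. For the smooth lift, it requires $\|V^\top V-I\|\le\mu\xi/8$, and that the projection of every column of $V_1,\dots,V_R$ onto the range of $V$ has norm at most $\tau\mu/2$.

\begin{lemma}\label{lem:min}
On $\cG$, the lifted losses are convex and $2$-smooth, and $\|x^*-Vz^*\|\le\xi\|z^*\|$.
\end{lemma}

\begin{proof}
By strong convexity, the last claim follows from $\|\nabla F(Vz^*)\|\le\mu\xi\|z^*\|$.

For the quadratic lift, each Hessian is positive semidefinite with norm at most $\|\bV\|^2\le2$. Let $\mathbf A$ be block diagonal, with $r$th block the average of $A_{a,r}$ over $a$, and let $\tilde z=(z^*,0,\dots,0)$. Since $(\bar A+\mu I)z^*=b$, we have $\nabla F(Vz^*)=\bV\mathbf A(\bV^\top\bV-I)\tilde z$, which satisfies the required bound.

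For the smooth lift, the first term of \eqref{eq:slift} is a Moreau envelope. It is therefore convex and $2$-smooth, with gradient $2(x-y)$ at the minimizing $y$. Take $x=Vz^*$, and first minimize with only the term $r=0$ present. The minimizer $y$ lies in the range of $V$, say $y=V\zeta$. The proximal map is nonexpansive and fixes zero, so $\|y\|\le\|x\|\le2/\mu$ and $\|\zeta\|\le2\|z^*\|$. On $\cG$ this gives $\|V_r^\top y\|_\infty\le\tau$ for all $r\ge1$. The omitted terms are nonnegative and vanish at $y$, so $y$ is also the minimizer in \eqref{eq:slift}.

The optimality condition reads $2(z^*-\zeta)=A_a'(\zeta-u_a)$, where $u_a=e-(V^\top V-I)\zeta$ for some $\|e\|_\infty\le\tau$. Since $2(2I+A_a')^{-1}A_a'=A_a$, it follows that $2(z^*-\zeta)=A_a(z^*-u_a)$. Hence $\nabla F(Vz^*)=-\frac1{nN}V\sum_aA_au_a$. Finally, $\|V\|\le2$ and $\|u_a\|\le\mu\xi/8+\mu\xi\|z^*\|/4\le\mu\xi\|z^*\|/2$.
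\end{proof}

\textbf{Private decoys.} The next lemma shows that an agent sees each block of the true copy only after it has been mixed with vectors that no other agent sees. The true block can be recovered with a key, which the agent does not have.

\begin{lemma}\label{lem:keys}
Let $m\ge1$ be an integer with $R\ge2m|\cA|^{nN}$. With probability at least $1-2NK/m$ over the matrices $A_{a,r}$, the following holds after conditioning on these matrices and on suitable columns of $V_1,\dots,V_R$. For every agent $i$ and block $B$ of $i$, there is a random pair $(X_{i,B},w_{i,B})$ such that:
\begin{enumerate}
\item[(P1)] $X_{i,B}\in\R^{d|B|\times m}$ has independent $N(0,1/d)$ entries, the key $w_{i,B}$ is independent of it, and $X_{i,B}w_{i,B}=\mathrm{vec}(V_B)$. The key is uniform on the unit sphere of $\R^m$ for the quadratic lift, and uniform on the standard basis for the smooth lift.
\item[(P2)] The pairs of one agent are mutually independent. Given $V$, the collections $D_i=(X_i,w_i)=(X_{i,B},w_{i,B})_B$ of different agents are mutually independent.
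\item[(P3)] The losses of agent $i$ are determined by $X_i$ and $V_{S_i(0)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call $(i,B)$ active if $A_a^B\ne0$ for some slot $a$ of $i$. Call $r\in[R]$ a decoy for an active $(i,B)$ if $A_{a,r}=A_a^B$ for every slot $a$ of $i$, and $A_{a,r}=0$ for every other slot. Different active pairs have disjoint sets of decoys. The number of decoys of one pair is binomial with mean at least $2m$, so by Chebyshev's inequality it is below $m$ with probability at most $2/m$. Take a union bound over the at most $NK$ pairs.

Select $m-1$ decoys for each active $(i,B)$. Condition on all columns of $V_1,\dots,V_R$ except the columns in $B$ of the decoys selected for $(i,B)$. Let $\tilde X_{i,B}$ have first column $\mathrm{vec}(V_B)$, followed by the vectors $\mathrm{vec}((V_r)_B)$ of the selected decoys. For an inactive pair, use fresh Gaussian columns in place of decoys.

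Each $A_a$ is block diagonal with respect to the blocks of its owner. Thus the term $r=0$ in \eqref{eq:qlift} or \eqref{eq:slift} splits into one term per block, and the term of block $B$ has the same form as the term of a decoy for $B$. Decoys of other agents contribute nothing, and the linear term depends only on $V_{S_i(0)}$. Apart from this linear term, \eqref{eq:qlift} depends on $\tilde X_{i,B}$ only through $\tilde X_{i,B}\tilde X_{i,B}^\top$, and \eqref{eq:slift} is unchanged when the columns of $\tilde X_{i,B}$ are permuted.

Draw independent matrices $O_{i,B}$, uniform on the orthogonal group for the quadratic lift and uniform on the permutation matrices for the smooth lift. Set $X_{i,B}=\tilde X_{i,B}O_{i,B}^\top$ and $w_{i,B}=O_{i,B}e_1$. The invariances above give (P3), and the invariance of the Gaussian law gives (P1). The pair for $(i,B)$ is a function of $V_B$ and of randomness used by no other pair, which gives (P2).
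\end{proof}

\section{Lower Bound Analysis}

We first show that a short string says little about $Xw$ unless it carries information about the key. We then show that information about a key can only come from earlier messages that already revealed something about $V$. Induction over the rounds combines the two statements.

In the next two lemmas, $X\in\R^{q\times m}$ has i.i.d.\ centered Gaussian entries and $w$ is independent of $X$. The variable $Z$ takes at most $e^{\bar C}$ values and may depend on $(X,w)$ in any way. We write $s=I(w;Z\mid X)=I(w;X,Z)$.

\begin{lemma}\label{lem:sphere}
Let $w$ be uniform on the unit sphere, let $m\ge16$, and let $k$ be a positive integer with $\sqrt{\bar C}\le k\le m/4$. Then
\[
I(Xw;Z)\le\Big(1+\frac{2q}m\Big)(k+s)+\sqrt{q(k+s)} .
\]
\end{lemma}

\begin{proof}
Scale the entries of $X$ to unit variance. Given $(X,Z)$, draw $w_1,\dots,w_k$ independently from the conditional law of $w$, and let $W=[w_1\ \cdots\ w_k]$. Each $(X,Z,w_j)$ has the law of $(X,Z,w)$. Put $\alpha=(k+s)/q$. Since $I(X;w_j\mid Z,w_{<j})\le I(X,Z,w_{<j};w_j)=s$, the chain rule gives
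\[
I(X;Z,W)\le\bar C+ks\le qk\alpha .
\]
As $s$ is finite, the conditional law of $w$ has a density on the sphere, so $W$ has full rank almost surely. Write $W=QU$, where $Q$ has orthonormal columns and $U$ is upper triangular with positive diagonal. Let $G=XQ$.

For fixed $Q$, the map $X\mapsto XQ$ takes the standard Gaussian law to the standard Gaussian law $\gamma$ on $\R^{q\times k}$. By data processing,
\begin{equation}\label{eq:klg}
qk\alpha\ \ge\ \E\,\KL\big(\mathrm{law}(G\mid Z,W)\,\|\,\gamma\big)
=-h(G\mid Z,W)+\tfrac12\E\|G\|_F^2+\tfrac{qk}2\ln(2\pi).
\end{equation}
For $\lambda>0$ we have $\ln\E_\gamma\exp(\lambda(qk-\|G\|_F^2))\le qk\lambda^2$. Applying \eqref{eq:dv} with $\lambda=\sqrt\alpha$ gives $\E\|G\|_F^2\ge qk(1-2\sqrt\alpha)$. Substituting in \eqref{eq:klg},
\begin{equation}\label{eq:hg}
h(G\mid Z,W)\ge\tfrac{qk}2\ln(2\pi e)-qk(\alpha+\sqrt\alpha).
\end{equation}

Next, $U_{jj}$ is the distance from $w_j$ to the span of $w_{<j}$, and $U_{11}=1$. Let $l=j-1\ge1$. If $w_j$ were uniform, $U_{jj}^2$ would have the law $\mathrm{Beta}(\frac{m-l}2,\frac l2)$, and then
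\[
\ln\E\,U_{jj}^{-m/2}
=\ln\frac{\Gamma(\frac m2)\,\Gamma(\frac m4-\frac l2)}{\Gamma(\frac m2-\frac l2)\,\Gamma(\frac m4)}
\le\frac l2\Big(\ln4+\frac8m\Big)\le k .
\]
Here we used $l\le m/4$ and $\ln x-1/x\le(\ln\Gamma)'(x)\le\ln x$. The actual law of $w_j$ given $(X,Z,w_{<j})$ has average divergence $s$ from the uniform law. Hence \eqref{eq:dv} gives
\begin{equation}\label{eq:diag}
\E\ln(1/U_{jj})\le2(k+s)/m .
\end{equation}

Finally, $XW=GU$, and $Xw$ is a standard Gaussian vector. A change of variables and subadditivity of entropy give
\[
h(G\mid Z,W)+q\sum_{j}\E\ln U_{jj}=h(XW\mid Z,W)\le\sum_jh(Xw_j\mid Z)=k\Big(\tfrac q2\ln(2\pi e)-I(Xw;Z)\Big).
\]
Insert \eqref{eq:hg} and \eqref{eq:diag}, and divide by $k$.
\end{proof}

\begin{lemma}\label{lem:list}
Let $w$ be uniform on the standard basis and $m\ge2$. Then
\[
I(Xw;Z)\le3(2+\bar C+\ln m)\Big(s+\frac{\bar C+2}m\Big).
\]
\end{lemma}

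\begin{proof}
Let $P_0$ be the law of $(w,Xw,Z)$. Let $P_1$ be the law of $(w',Xw',Z)$ for a fresh independent key $w'$. Let $P_2$ be the product of the laws of $(w,Xw)$ and $Z$. Let $P_3$ be the same product after the law of $Z$ is mixed, with weight $1/m$, with the uniform law on its range.

Data processing gives $\KL(P_0\|P_1)\le s$. The columns of $X$ are independent, so $\KL(P_1\|P_2)=\frac1m\sum_jI(Xe_j;Z)\le\bar C/m$. Also $\KL(P_2\|P_3)\le\ln\frac m{m-1}\le2/m$. By \eqref{eq:hel} and the triangle inequality, $\mathsf d^2(P_0,P_3)\le3(s+(\bar C+2)/m)$. Now $I(Xw;Z)\le I(w,Xw;Z)\le\KL(P_0\|P_3)$ and $dP_0/dP_3\le me^{\bar C}$. The second inequality in \eqref{eq:hel} completes the proof.
\end{proof}

We allow one extra message $M_{i,T+1}$, which will encode the output, and set $\bar C=N(T+1)C$. Let $\phi(s)$ be the bound of Lemma~\ref{lem:sphere} with $q=Kd$ for the quadratic lift, and the bound of Lemma~\ref{lem:list} for the smooth lift. In both cases $\phi$ is concave and increasing, and it is a valid bound for every block. Define
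\begin{equation}\label{eq:rec}
\sigma_0=0,\qquad\sigma_t=\sigma_{t-1}+NK\phi(\sigma_{t-1}).
\end{equation}

\begin{lemma}\label{lem:leak}
Assume (P1)--(P3) and the conditions on $m$ in the relevant lemma above, and fix the random string of the protocol. For every agent $i$ and every $t\le T+1$,
\[
I\big(V;\Pi_{i,t},M_{i,t}\mid V_{S_i(t-1)}\big)\le K\phi(\sigma_{t-1}).
\]
\end{lemma}

\begin{proof}
We use induction on $t$. Write $S=S_i(t-1)$ and $Z=(\Pi_{i,t},M_{i,t})$. Call a set of messages closed if it contains $\Pi_{i',t'}$ whenever it contains $M_{i',t'}$. Let $\mathcal P$ be the smallest closed set containing $\Pi_{i,t}$, listed in order of rounds. By the definition of the reachable sets, every $M_{i',t'}\in\mathcal P$ has $t'<t$ and $S_{i'}(t'-1)\subseteq S$.

\emph{Step 1: information about the keys.} For $M\in\mathcal P$, let $\mathcal P_{<M}$ denote the messages listed before it. By the chain rule,
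\begin{equation}\label{eq:chain}
I(V,w_i;\mathcal P\mid X_i,V_S)=\sum_{M\in\mathcal P}\Big[H(M\mid\mathcal P_{<M},X_i,V_S)-H(M\mid\mathcal P_{<M},D_i,V)\Big].
\end{equation}
If agent $i$ sent $M$, the bracket is zero by (P3).

Suppose instead that $M=M_{i',t'}$ with $i'\ne i$. The set $\mathcal P_{<M}$ is closed. It takes a given value exactly when each agent sends its listed messages in response to its listed history. Given $V$, this event is a product of one condition on the collection $D$ of each agent. The condition on $D_{i'}$ depends only on $\Pi_{i',t'}$, because $\mathcal P_{<M}$ contains no message of $i'$ from round $t'$ or later. By (P2), the law of $D_{i'}$ given $(\mathcal P_{<M},D_i,V)$ therefore depends only on $(\Pi_{i',t'},V)$, and so does the law of $M$. Thus the second entropy in the bracket equals $H(M\mid\Pi_{i',t'},V)$. The first is at most $H(M\mid\Pi_{i',t'},V_{S_{i'}(t'-1)})$. By the induction hypothesis, the bracket is at most
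\[
I\big(V;M\mid\Pi_{i',t'},V_{S_{i'}(t'-1)}\big)\le K\phi(\sigma_{t'-1}).
\]
Hence \eqref{eq:chain} is at most $\sigma_{t-1}$. For $t=1$ the sum is empty. Since $Z$ is a function of $(\mathcal P,X_i,V_S)$, we obtain
\begin{equation}\label{eq:keyinfo}
I(w_i;Z\mid X_i,V_S)\le\sigma_{t-1}.
\end{equation}

\emph{Step 2: information about $V$.} The set $[K]\setminus S$ is a union of blocks of $i$. Let $B$ be one of them, and let $Y$ consist of the pairs of agent $i$ for all its other blocks. Then $Y$ is independent of $(X_{i,B},w_{i,B})$. It determines $V_{[K]\setminus B}$, and in particular $V_S$. By \eqref{eq:keyinfo} and the chain rule, $I(w_{i,B};Z\mid X_{i,B},Y)\le\sigma_{t-1}$. Apply Lemma~\ref{lem:sphere} or Lemma~\ref{lem:list} for each value of $Y$, and average using the concavity of $\phi$. This gives
\[
I\big(V_B;Z,V_{[K]\setminus B}\big)\le I(V_B;Z,Y)=I(V_B;Z\mid Y)\le\phi(\sigma_{t-1}).
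\]
The chain rule over the at most $K$ blocks outside $S$ completes the induction.
\end{proof}

We can now prove that the reachable sets constrain every protocol.

\begin{theorem}[Lifting]\label{thm:lift}
Fix $n,N,K,T,\mu,\eta$ and $\cA$, and consider either of the following cases.
\begin{enumerate}
\item[(i)] The lift is quadratic, $d\ge d_0$ and $C\le cd^2$, where $c>0$ and $d_0$ are suitable constants that depend only on the fixed parameters.
\item[(ii)] The lift is smooth and, for a suitable absolute constant $c_1$,
\begin{equation}\label{eq:dim}
d\ \ge\ c_1\frac{NK}{\mu^4\eta^3}\Big(K+n\ln|\cA|+(T+2)\ln\frac{2NK(T+2)Cd}{\eta}\Big).
\end{equation}
\end{enumerate}
Then there is a choice of $R$ such that, for every base instance and every $T$-round protocol with $C$-bit messages, with probability at least $1-\eta$ the event $\cG$ holds and
\[
\|\hat x_i-x^*\|\ge(\Delta_i-\eta)\|x^*\|\qquad\text{for every agent } i .
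\]
\end{theorem}

\begin{proof}
Fix a $\xi$-net of the unit sphere of $\R^d$ with at most $(3/\xi)^d$ points. Let $y_i$ be a net point nearest to $\hat x_i/\|\hat x_i\|$, chosen arbitrarily if $\hat x_i=0$. Increase $C$ by $\lceil d\log_2(3/\xi)\rceil$, and let $M_{i,T+1}$ encode $y_i$. Write $J=[K]\setminus S_i(T)$.

\emph{The output is nearly orthogonal to $V_J$.} Condition as in Lemma~\ref{lem:keys}, and on the random string. Since $V_J$ is independent of $V_{S_i(T)}$, Lemma~\ref{lem:leak} gives $I(V_J;y_i)\le K\phi(\sigma_T)$. For a fixed unit vector $y$ we have $\E\exp(\frac d4\|V_J^\top y\|^2)\le2^{K/2}$. By \eqref{eq:dv}, $\E\|V_J^\top y_i\|^2\le4K(\phi(\sigma_T)+1)/d$. By Markov's inequality, $\cG$ holds and every agent has $\|V_J^\top y_i\|\le\xi$, except with probability
\begin{equation}\label{eq:fail}
\Pr(\cG^c)+\frac{2NK}m+\frac{4NK(\phi(\sigma_T)+1)}{d\xi^2}.
\end{equation}

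\emph{Near orthogonality forces error.} Work outside this exceptional event. Then $\|V_J^\top\hat x_i\|\le3\xi\|\hat x_i\|$. Let $\theta=\|\hat x_i-x^*\|/\|x^*\|$, and assume $\theta\le1$, since otherwise there is nothing to prove. Lemma~\ref{lem:min} gives $\|x^*\|\le(1+2\xi)\|z^*\|$, so $\|\hat x_i\|\le3\|z^*\|$. Therefore
\[
\|z^*_J\|\le\|(V^\top V-I)z^*\|+\|V\|\big(\|Vz^*-x^*\|+\|x^*-\hat x_i\|\big)+\|V_J^\top\hat x_i\|\le(\theta+15\xi)\|z^*\|,
\]
and $\theta\ge\Delta_i-\eta$. It remains to make each term of \eqref{eq:fail} at most $\eta/3$.

\emph{Case (i).} Take $R=\lfloor(\mu\xi/8)^2d/(36K)\rfloor-1$, $m=\lfloor R|\cA|^{-nN}/2\rfloor$ and $k=\lceil\sqrt{\bar C}\rceil$. For large $d$ we have $m\ge c'd$, where $c'>0$ depends only on the fixed parameters. The first term of \eqref{eq:fail} tends to zero as $d\to\infty$ by \eqref{eq:gram}, and so does the second. Moreover,
\[
\frac{\phi(s)}d\le\psi\Big(\frac{k+s}d\Big),\qquad\psi(u)=\Big(1+\frac{2K}{c'}\Big)u+\sqrt{Ku}.
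\]
The function $\psi$ is continuous, does not depend on $d$, and vanishes at zero. The recursion \eqref{eq:rec} has a fixed number of steps, so $\phi(\sigma_T)/d\to0$ as $k/d\to0$. Choosing $c$ small and $d_0$ large makes $k/d$ as small as we wish. This controls the third term and ensures $k\le m/4$ and $m\ge16$.

\emph{Case (ii).} Take $\Lambda=\lceil NK(T+2)(\bar C+2)/\eta\rceil\ge6$, $m=\Lambda^{6(T+2)}$ and $R=2m|\cA|^{nN}$. The second term of \eqref{eq:fail} is then at most $\eta/3$. Let $\beta=3NK(2+\bar C+\ln m)$, so that $1+\beta\le22\Lambda^2\le\Lambda^4$. By \eqref{eq:rec}, $\sigma_t+(\bar C+2)/m=(1+\beta)^t(\bar C+2)/m$. Hence $\phi(\sigma_T)\le\Lambda^{4(T+1)+1}/m\le1$, and \eqref{eq:dim} controls the third term. For a column of $V_r$ with $r\ge1$, the squared norm of its projection onto the range of $V$ has the law $\chi^2_K/d$. Together with \eqref{eq:gram}, this gives
\[
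\Pr(\cG^c)\le2e^{-(\mu\xi/8)^2d/72}+RK\,2^{K/2}e^{-d\tau^2\mu^2/16}.
\]
Since $\tau^2\mu^2=\mu^4\xi^2/(64K)$ and $\ln R=\ln2+6(T+2)\ln\Lambda+nN\ln|\cA|$, condition \eqref{eq:dim} makes this at most $\eta/3$.
\end{proof}

\section{Round Complexity}

We apply Theorem~\ref{thm:lift} to chain instances of the kind used in \cite{as,scaman,lee}. Let $b=e_1$. Each slot $a$ \emph{holds} a set of links $\mathcal L_a\subseteq[K-1]$, and
\[
A_a=\frac14\sum_{j\in\mathcal L_a}(e_j-e_{j+1})(e_j-e_{j+1})^\top\preceq I .
\]
Let $\cA$ consist of all such matrices and their restrictions $A^B$, so that $|\cA|\le4^K$. An agent holds a link if one of its slots does.

\begin{lemma}\label{lem:chain}
Let $K=2\lfloor\frac1{12}\sqrt{p\kappa}\ln\frac1{3\epsilon}\rfloor\ge2$. If every link is held by at least a fraction $p$ of the slots and $S_i(T)\subseteq[K/2]$, then $\Delta_i>2\epsilon$.
\end{lemma}

\begin{proof}
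Write $z=z^*$ and $t_j=\sum_{l\ge j}z_l$, and let $p_j\ge p$ be the fraction of slots holding link $j$. Summing rows $j,\dots,K$ of $(\bar A+\mu I)z=e_1$ gives $\mu t_1=1$ and $z_{j-1}=z_j+4\mu t_j/p_{j-1}$ for $j\ge2$. Hence $z_1\ge\dots\ge z_K>0$. With $\lambda=2\sqrt{\mu/p}$,
\[
z_{j-1}+\lambda t_j\le(1+\lambda)(z_j+\lambda t_j)\le(1+\lambda)^2(z_j+\lambda t_{j+1}).
\]
Since $t_{K+1}=0$ and $\mu=2/\kappa$, we get $z_K/z_1\ge e^{-2\lambda K}\ge3\epsilon$. Thus $\Delta_i\ge z_K/(\sqrt2\,z_1)>2\epsilon$.
\end{proof}

\begin{theorem}\label{thm:rounds}
Let $\kappa\ge2$ and $0<\epsilon\le1/4$. Consider a $T$-round protocol with $C$-bit messages on a connected graph, in either of two regimes:
\begin{itemize}
\item quadratic losses, with $C\le cd^2$ and $d\ge d_0$, for suitable $c>0$ and $d_0$ that depend only on $n,N,\kappa,\epsilon$;
\item smooth convex losses, with $C\le2^{\sqrt d}$ and $d\ge(nN\kappa/\epsilon)^{c_2}$, for a suitable absolute constant $c_2$.
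\end{itemize}
(a) Suppose that the graph contains two sets of at least $pN>0$ agents at distance at least $\rho\ge1$ from each other. If the protocol succeeds with probability at least $1/2$ on arbitrary data, then
\[
T>\rho\Big(\frac{\sqrt{p\kappa}}{12}\ln\frac1{3\epsilon}-2\Big).
\]
(b) Let $\ell=\lceil\log_2(20N\kappa\ln(1/\epsilon))\rceil$ and $\rho\ge1$. Suppose that every agent has at most $\nu\le N/(16\ell)$ agents, itself included, at distance less than $\rho$. If the protocol succeeds with probability at least $1/2$ on i.i.d.\ data from every distribution over the loss class, then
\[
T>\rho\Big(\frac1{24\ell}\sqrt{\frac{\kappa}{n\nu}}\,\ln\frac1{3\epsilon}-1\Big).
\]
\end{theorem}

\begin{proof}
Suppose that $T$ violates the stated bound. Take $K$ as in Lemma~\ref{lem:chain}, with $p=1/(4n\nu)$ in part (b), and take $\eta=\epsilon$. Since $T\ge0$, we have $K\ge2$. Also $K\le\kappa\ln(1/\epsilon)$ and $T\le N\kappa\ln(1/\epsilon)$. Thus case (i) of Theorem~\ref{thm:lift} applies in the first regime, and case (ii) applies in the second.

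In a chain instance, a block of an agent is an interval whose internal links are all held by that agent. By induction on time, each $S_i(t)$ is an initial segment of $[K]$, and $j+1\in S_i(T)$ implies that there are agents $i_1,\dots,i_j$, with $i_l$ holding link $l$, such that
\begin{equation}\label{eq:walk}
\sum_{l<j}\mathrm{dist}(i_l,i_{l+1})+\mathrm{dist}(i_j,i)\le T .
\end{equation}

(a) Give the odd links to all slots of the first set, the even links to all slots of the second set, and no links to the remaining slots. Then \eqref{eq:walk} gives $j+1\le2+\lfloor T/\rho\rfloor\le K/2$. By Lemma~\ref{lem:chain} and Theorem~\ref{thm:lift}, with probability at least $3/4$ the event $\cG$ holds and all agents have relative error above $\epsilon$. Some realization of the lift therefore lies in the loss class and makes the protocol fail with probability above $1/2$.

(b) Let each slot hold each link independently with probability $1/(2n\nu)$, so that the base matrices are i.i.d. The number of slots holding a given link has mean $N/(2\nu)\ge8\ell$. By the Chernoff bound, every link is held by at least a fraction $p$ of the slots, except with probability $Ke^{-\ell}\le1/20$.

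Call a link \emph{near} an agent if it has a holder at distance less than $\rho$ from that agent. For a fixed agent, these events are independent across links, and each has probability at most $1/2$. Except with probability $NK2^{-\ell}\le1/20$, no agent is near $\ell$ consecutive links. In that case, among any $\ell$ consecutive agents in \eqref{eq:walk}, one is at distance at least $\rho$ from the first. Hence $\rho\lfloor j/\ell\rfloor\le T$, and $j+1\le\ell(\lfloor T/\rho\rfloor+1)\le K/2$.

By Lemma~\ref{lem:chain} and Theorem~\ref{thm:lift}, with probability at least $\frac9{10}\cdot\frac34>\frac12$ the event $\cG$ holds and the protocol fails. Fix a value of $\bV$ in $\cG$ for which the conditional failure probability exceeds $1/2$. Given this value, the lifted losses are i.i.d.\ from a distribution over the loss class. This contradicts the assumption on the protocol.
\end{proof}

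\begin{remark}
For large $\kappa$, part (a) gives $\Omega(\sqrt\kappa\log(1/\epsilon))$ rounds on a complete graph with $N\ge2$, and $\Omega(N\sqrt\kappa\log(1/\epsilon))$ rounds on a path. Accelerated gradient descent over a spanning tree attains both orders with one vector per message \cite{nesterov,scaman}. Part (b) with $\rho=\nu=1$ gives
\[
\Omega\Big(\frac1\ell\sqrt{\frac\kappa n}\,\log\frac1\epsilon\Big)
\]
rounds on every graph with $N\ge16\ell$, when $\kappa$ is large compared with $n\ell^2$. Up to logarithmic factors, this is the round count achieved in \cite{lee}. On a path, $\rho=\lfloor N/(32\ell)\rfloor$ and $\nu=2\rho-1$ give $\tilde\Omega(\sqrt{N\kappa/n}\log(1/\epsilon))$, when $N\ge32\ell$ and $\kappa$ is large compared with $nN\ell$. Conditioning on the unordered sample shows that part (b) also holds for a uniformly random partition of a fixed dataset.
\end{remark}

For quadratics, messages of $O(d^2)$ numbers let the agents add up their Hessians in a number of rounds proportional to the diameter. The exponent in the condition $C\le cd^2$ is therefore the best possible. For general smooth losses, the second regime shows that exchanging Hessians, or derivative tensors of any fixed order, does not circumvent these bounds.

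\section{Conclusion and future work}

We proved multi-round lower bounds for distributed convex learning that limit only the length of the messages. This answers the question of \cite{as}, and it removes the restriction to first-order methods from the $\tilde\Omega(\sqrt{\kappa/n}\log(1/\epsilon))$ bound of \cite{lee}. The two lifts have different costs. The quadratic lift uses losses with $O(d^2)$ coefficients, but our bounds on $d_0$ and $1/c$ are at least exponential in the other parameters. The smooth lift works in polynomial dimension, but its losses have exponentially many terms. It remains open to obtain the quadratic result in polynomial dimension. Our losses also have high rank, so the bounds do not apply to linear models with one feature vector per sample.

\end{document}
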